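# Optimal Generalization Bounds for Context-Aware Triplet Models under Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recommender systems and odd-one-out experiments record which of three displayed items a person selects. The CARE network of Alves and Ledent predicts this choice from $d$-dimensional embeddings of $n$ items and a context network with $D$ weights, and is known to generalize from $\widetilde O(dn+D)$ triplets. Under the same hypotheses, we replace this parameter count by a concave program that shares the model's capacity among the triplets. The new bound implies the original one, can be evaluated on the training set, and can be independent of both $n$ and $d$. For deep networks of equal widths and unrestricted norms, we prove that it is optimal up to an absolute constant for each distribution of triplets and each sample size. For fixed depth and restricted norms, we prove optimality up to logarithms and an additive term that does not depend on the items.**

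***Index Terms*—Generalization Bounds, Odd-one-out Problem, Recommender Systems, Minimax Rates.**

## I. Introduction

People's choices depend on the alternatives they are shown, and those alternatives are rarely shown equally often. A website displays a few products constantly and most of its catalogue seldom. An experimenter may reuse a small list of questions. The amount of data needed to learn from such choices should reflect how they were collected.

Alves and Ledent [1] introduced CARE, a network that builds a context vector from three item embeddings and selects the item furthest from it. Their main result [1, Theorem 3.1] bounds the generalization gap on $N$ independent triplets, with probability $1-\delta$, by a constant multiple of

$$\sqrt{\frac{(dn+D)\log(R\Gamma/\Lambda)+\log(1/\delta)}{N}}. \tag{1}$$

Here $\Lambda$ is the margin, and $R$ and $\Gamma$ bound a sum and a product of weight norms. This charges for all $d$ coordinates of every item, however rare the item and however small the weights.

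In this paper, we determine how the gap depends on the sampling distribution. The guiding principle is that the triplets inside a set of items can only use the embeddings of those items and the shared weights. We make the following contributions:

- we bound the gap by the best allocation of capacity that respects this principle, which implies (1) and also has a fully empirical version (Theorem 3.2);
- we show that the total capacity of a network of depth $L$ is $\widetilde O(L\Gamma^2/\Lambda^2)$, with no dependence on $n$, $d$ or the widths, through a dimension-free inequality for Euclidean norms (Proposition A.2);
- we prove lower bounds for every distribution on triplets of distinct items, valid against all learning algorithms (Theorem 3.3).

## II. Related Works

**Triplet-based learning:** Without a context network, Euclidean embeddings have worst-case sample complexity $\Theta(\min(nd,n^2))$ [2]. A multiplicative margin $\alpha$ reduces this to $O(n/\alpha^2)$ [3]. Covering number bounds for deep metric and contrastive learning appear in [4], [5]. These works embed each item separately and do not identify the rate under a given distribution.

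**Capacity of neural networks:** The method of [6] removes the norms from (1) but keeps the factor $dn+D$. Peeling [7] gives width-free bounds for scalar outputs. Combining it with vector contraction [8], as in [9], costs a factor of the output dimension, and for CARE leads to a sample complexity of order $dL\Gamma^2/\Lambda^2$. Further bounds exploit spectral or Schatten norms [10]–[12], which we do not constrain separately.

**Non-uniform sampling:** The effect of skewed sampling has been studied in matrix completion [13], [14]. The closest precedent for the form of our bound is the estimation of a discrete distribution $(p_i)$, whose $\ell^1$ error is governed by $\sum_i\min\{p_i,\sqrt{p_i/N}\}$ [15]. In our setting, overlapping triplets compete for the same parameters.

**Proof techniques:** Our upper bound uses the water-filling construction of Fujishige [16] and the region counting of [6]. Proposition A.2 draws on precision sampling [17], random descriptions [18], and the passage from Rademacher complexity to uniform covers in [19]. The lower bounds use bit extraction [6], Assouad's method, and an elimination ordering of the items. Related sparsity arguments were applied to triplet embeddings in [20].

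## III. Model and properties

### A. The CARE model

Let $E$ be a set of $n$ items whose embeddings $x_i$ are the columns of $\chi\in\mathbb R^{d\times n}$. Given $(e_1,e_2,e_3)$, a network $\phi:\mathbb R^{2d}\to\mathbb R^d$ with $L_1\ge1$ layers is applied to the nine concatenations of two of the three embeddings. The coordinatewise maximum $Z$ of its outputs passes through a network $\bar\phi$ with $L_2\geq1$ layers, giving the context vector $\rho\in\mathbb R^d$.

Every layer has the form $v\mapsto\sigma(A^lv)$, where $\sigma$ is the ReLU. We write $L=L_1+L_2$, let $D$ be the total number of entries of $A^1,\dots,A^L$, and let $w$ be the largest number of neurons in a layer.

The scores are $f_c=\|\rho-x_{e_c}\|$. The prediction is the item of highest score, with ties broken by a fixed order on $E$. The margin loss for the label $y$ is

$$\ell_\Lambda=1-\min\Big\{1,\ \Lambda^{-1}\big(f_y-\max_{c\ne y}f_c\big)_+\Big\}.$$

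As in [1], we consider the set $\Theta$ of parameters satisfying

$$\|\chi\|_{\rm Fr}+\sum_{l}\|A^l\|_{\rm Fr}\le R,\qquad \|\chi\|_{\rm Fr}\prod_{l}\big(1+\|A^l\|_{\rm Fr}\big)\le\Gamma. \tag{2}$$

We also allow $R$ and $\Gamma$ to be infinite. The training set consists of $N$ independent labelled triplets with law $\mathcal P$, and $\mathrm{Gap}(\theta)=\mathbb E\ell_\Lambda-\widehat{\mathbb E}\ell_\Lambda$.

Since $\rho$ is permutation invariant, we regard triplets as unordered. We write $P_t$ for the probability of a triplet $t$ and $\widehat P_t$ for its empirical frequency. The notation $t\subseteq U$ means that all items of $t$ belong to $U$. The constants $C,c>0$ are absolute and may change between occurrences.

### B. Generalization under a given sampling distribution

*Definition 3.1:* Let $a>0$, $b\ge0$ and $B\in(0,\infty]$. An *$(a,b,B)$-allocation* gives each triplet a number $z_t\in[0,1]$ in such a way that

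$$z(U):=\sum_{t\subseteq U}z_t\le\min\{a|U|+b,\ B\}\qquad\text{for all }U\subseteq E. \tag{3}$$

Its *value* is $\sum_t\min\{P_t,\sqrt{P_tz_t/N}\}$. We denote the largest value of an $(a,b,B)$-allocation by $\Phi_P(a,b,B)$.

One may read $a$ as the capacity of one embedding, $b$ as that of the shared weights, and $B$ as the total capacity that the norms permit.

*Theorem 3.2:* Set

$$\beta=\min\Big\{\log\Big(2+\frac{(1+R)\Gamma}{\Lambda}\Big),\ L\log(wL)\Big\},\qquad B=\frac{L\Gamma^2}{\Lambda^2}\log^6(2N).$$

For every $\mathcal P$ and every $N\ge1$,

$$\mathbb E\sup_{\theta\in\Theta}|\mathrm{Gap}(\theta)|\le C\,\Phi_P(d\beta,D\beta,B).$$

Moreover, with probability at least $1-\delta$,

$$\sup_{\theta\in\Theta}|\mathrm{Gap}(\theta)|\le C\,\Phi_P(d\beta,D\beta,B)+5\sqrt{\frac{\log(1/\delta)}{2N}}. \tag{4}$$

The last statement also holds with $\widehat P$ in place of $P$.

*Proof:* Deferred to the Appendix.

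By the Cauchy–Schwarz inequality,

$$\Phi_P(a,b,B)\le\sqrt{\frac{\min\{N,\ an+b,\ B,\ |\operatorname{supp}P|\}}{N}}. \tag{5}$$

Hence (4) implies (1) whenever $R\ge1$ and $R\Gamma/\Lambda\ge2$.

### C. Optimality

Fix $P$, and let the conditional law of the labels vary. Let $\mathcal G(P)$ be the supremum of $\mathbb E\sup_\Theta\mathrm{Gap}$ over these laws. Let $\mathcal M(P)$ be the minimax expected excess misclassification probability relative to the best model in $\Theta$. The learner may know $P$ and may output any predictor.

*Theorem 3.3:* Suppose that every layer has $d$ neurons. Let $P$ be any distribution on triplets of distinct items, and let $N\ge1$.

(i) There is an absolute constant $C_0$ such that, if $C_0\le L\le d$, $L_1\le L_2$ and $R=\Gamma=\infty$, then

$$c\,\Phi_P(d\beta,D\beta,\infty)\ \le\ \mathcal G(P),\ \mathcal M(P)\ \le\ C\,\Phi_P(d\beta,D\beta,\infty).$$

(ii) For any $d,L_1,L_2\ge1$, if $\Gamma\ge2\Lambda\sqrt n$ and $R\ge\Gamma+L$, then

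$$\mathcal G(P),\ \mathcal M(P)\ \ge\ \frac{c_L\,\Phi_P(d,0,\Gamma^2/\Lambda^2)}{\log^{(L+6)/2}(2d)},$$

where $c_L>0$ depends only on $L$.

*Proof:* Deferred to the Appendix.

**Remarks:**

1) Part (i) hides no logarithms. Its lower bound uses finitely many models, so it also holds for all sufficiently large finite $R$ and $\Gamma$.

2) Multiplying $a$, $b$ and $B$ by $\lambda\ge1$ multiplies $\Phi_P$ by at most $\sqrt\lambda$. Together with (7) below, this shows that part (ii) matches Theorem 3.2 at fixed depth, up to logarithms and an additive $\sqrt{D/N}$.

## IV. Examples

Let $p_i$ be the probability that a triplet contains item $i$.

*Proposition 4.1:* We have

$$\Phi_P(a,b,B)\le\sum_i\min\big\{p_i,\sqrt{6ap_i/N}\big\}+\sqrt{2b/N}, \tag{6}$$

$$\Phi_P(a,b,B)\le\sqrt6\,\Phi_P(a,0,B)+\sqrt{2b/N}. \tag{7}$$

*Proof:* Deferred to the Appendix.

**Long-tailed catalogues:** Suppose that $p_i\le Ci^{-s}$ with $1<s<2$, and that $N\ge d\beta$. Splitting the sum in (6) at $i=(N/d\beta)^{1/s}$ bounds the expected gap by

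$$O_s\Big((d\beta/N)^{1-1/s}+\sqrt{D\beta/N}\Big).$$

This is independent of $n$, even without norm constraints. In contrast, (1) is vacuous until $N$ is of order $dn$.

**Uniform sampling:** If $P$ is uniform on the $\binom n3$ triplets of distinct items, a constant allocation gives equality in (5), because $\binom{|U|}3/\binom n3\le|U|/n$. Under the hypotheses of Theorem 3.3(ii), with fixed depth and $d\le n$, we therefore have

$$\mathcal G(P)=\widetilde\Theta\Big(\sqrt{\min\{N,\ dn,\ \Gamma^2/\Lambda^2\}/N}\Big).$$

When $\Gamma/\Lambda$ is of order $\sqrt n$, the sample complexity is $\widetilde\Theta(n)$. Parameter counting and peeling with vector contraction both give $\widetilde O(dn)$ in this case.

## V. Conclusion

We have replaced the parameter count in the generalization bound for CARE by an allocation of capacity adapted to the sampling distribution. This gives the exact order of the gap for the deep unconstrained networks of Theorem 3.3(i). With norm constraints, the logarithms, the dependence on depth and the additive term in Remark 2 remain unresolved. Our lower bounds also leave open the ranges $\Gamma<2\Lambda\sqrt n$ and $R<\Gamma+L$.

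## Appendix

For $V\subseteq\mathbb R^s$, let $\mathfrak r(V)=\mathbb E\sup_{v\in V}\sum_j\epsilon_jv_j$, where the $\epsilon_j$ are independent uniform signs. For a set of sequences of vectors, let $\bar{\mathfrak r}=\mathbb E\sup\|\sum_j\epsilon_jv_j\|$. We write $\mathcal N_2$ and $\mathcal N_\infty$ for covering numbers in the root-mean-square and uniform distances. We begin with the known results that we use.

*Proposition A.1:*

(a) (Dudley; see [10].) If $V\subseteq[0,1]^s$ and $0\le\varepsilon_0\le1$, then $\mathfrak r(V)\le Cs\varepsilon_0+C\sqrt s\int_{\varepsilon_0}^1\sqrt{\log\mathcal N_2(V,\varepsilon)}\,d\varepsilon$.

(b) [21] Let $V\subseteq[-1,1]^s$, $p\ge1$ and $0<\varepsilon\le1$. If $V$ has pseudo-dimension at most $p$, then $\log\mathcal N_2(V,\varepsilon)\le Cp\log(2/\varepsilon)$. If its fat-shattering dimension at scale $\varepsilon/4$ is at most $p$, then $\log\mathcal N_\infty(V,\varepsilon)\le Cp\log^2(2s/\varepsilon)$.

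(c) (Warren; see [22].) Any $M\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables realize at most $(8e\Delta M/p)^p$ sign vectors in $\{-,0,+\}^M$.

(d) [8] If $g_j:\mathbb R^k\to\mathbb R$ are 1-Lipschitz, then $\mathbb E\sup\sum_j\epsilon_jg_j(v_j)\le\sqrt2\,\mathbb E\sup\sum_{j,i}\epsilon_{ji}v_{ji}$, where both suprema range over the same set of sequences.

(e) [7] Consider a set of sequences of $s$ vectors of norm at most $\sqrt2$. Composing with all choices of $l$ ReLU layers of Frobenius norm at most 1 increases $\bar{\mathfrak r}$ by at most $2\sqrt{ls}$.

For this form of (e), let $X=\sup\|\sum_j\epsilon_jv_j\|$. By [7, Lemma 1], each layer at most doubles $\mathbb Ee^{\lambda X}$. Bounded differences give $\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2s$. The increase is thus at most $l\log2/\lambda+\lambda s$, and we optimize $\lambda$.

The next inequality handles the distance-based classifier without a factor of the dimension.

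*Proposition A.2:* Let $\mathcal H\subseteq[-1,1]^s$ be closed under multiplication by scalars in $[0,1]$. Suppose that, for some $K\ge1$, every restriction of $\mathcal H$ to $m$ coordinates has $\mathfrak r\le K\sqrt m$. Let $\mathcal F$ consist of the vectors

$$f=\Big(\sum_k\omega_k^2h_k^2\Big)^{1/2},\qquad h_k\in\mathcal H,\quad\omega_k\ge0,\quad\sum_k\omega_k^2\le1,$$

with coordinatewise operations and any finite number of terms. Then $\mathfrak r(\mathcal F)\le CK\sqrt s\log^3(2s)$.

*Proof A.3 (Proof of Proposition A.2):* If $\mathcal H$ shatters $m$ coordinates at scale $\gamma$, then $m\gamma\le K\sqrt m$. By Proposition A.1(b), for each integer $\nu\ge1$ the set $2\nu\mathcal H$ has a uniform 1-cover $\mathcal H_\nu$ with

$$\log|\mathcal H_\nu|\le CK^2\nu^2\log^2(2s\nu). \tag{8}$$

Fix $\varepsilon\in[s^{-1/2},1]$ and $f\in\mathcal F$. By Carathéodory's theorem applied to $f^2$, we may assume that there are $s+1$ terms $v_k=\omega_kh_k$. Put

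$$J=\lceil\log_2\sqrt{s+1}\rceil,\qquad\eta=\frac{\varepsilon}{16\sqrt{J+1}},\qquad\tau_j=2^{-j}\eta,\qquad\nu_{jk}=\lfloor\omega_k/\tau_j\rfloor$$

for $0\le j\le J$. Choose $\tilde v_{jk}$ within uniform distance $\tau_j$ of $v_k$, taking $\tilde v_{jk}=0$ if $\nu_{jk}=0$ and $\tilde v_{jk}\in\tau_j\mathcal H_{\nu_{jk}}$ otherwise. Then $u_{jk}=(|\tilde v_{jk}|-\tau_j)_+$ satisfies $0\le|v_k|-u_{jk}\le2\tau_j$, so

$$0\le v_k^2-u_{jk}^2\le4\tau_j|v_k|. \tag{9}$$

Include each $k$ in a set $I_j$ with probability $4^{-j}$, independently over $j$ and $k$, and define

$$Q=\sum_ku_{0k}^2+\sum_{j=1}^J4^j\sum_{k\in I_j}\big(u_{jk}^2-u_{j-1,k}^2\big).$$

The mean telescopes to $\sum_ku_{Jk}^2$. By (9), in every coordinate,

$$|\mathbb EQ-f^2|\le4\tau_J\sqrt{s+1}\,f\le4\eta f,\qquad\operatorname{Var}Q\le\sum_{j=1}^J4^j\sum_k(8\tau_jv_k)^2=64J\eta^2f^2.$$

Where $f>0$ we have $|\sqrt{Q_+}-f|\le|Q-f^2|/f$, and where $f=0$ we have $Q=0$. Hence $\mathbb E(\sqrt{Q_+}-f)^2\le64(J+1)\eta^2=\varepsilon^2/4$ in every coordinate.

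Each nonzero summand of $Q$ has the form $\pm4^ju_{j'k}^2$ with $j'\in\{j-1,j\}$. It is determined by $j$, $j'$, the integer $\nu=\nu_{j'k}\in[1,Cs^2]$ and an element of $\mathcal H_\nu$. By (8), it can be encoded in $CK^2\nu^2\log^2(2s)$ bits. The expected sum of $\nu^2$ over these summands is at most

$$\sum_{j=0}^J\frac{2\cdot4^{-j}}{\tau_j^{2}}=\frac{2(J+1)}{\eta^2}.$$

By Markov's inequality, some outcome has mean squared error at most $\varepsilon^2$ and a description of at most $CK^2\varepsilon^{-2}\log^4(2s)$ bits. This bounds $\log\mathcal N_2(\mathcal F,\varepsilon)$. Now apply Proposition A.1(a) with $\varepsilon_0=s^{-1/2}$. ∎

We can now bound the complexity of CARE on any subset of the items.

*Proposition A.4:* Fix $s\le N$ labelled triplets contained in $U\subseteq E$. Let $V\subseteq[0,1]^s$ consist of the values of $1-\ell_\Lambda$ on them, for $\theta\in\Theta$. With $\beta$ and $B$ as in Theorem 3.2,

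$$\mathfrak r(V)\le C\sqrt{s\min\{(d|U|+D)\beta,\ B\}}.$$

*Proof A.5 (Proof of Proposition A.4):* Put $p=d|U|+D$. We prove three estimates, skipping any whose right side is infinite.

**Covering the parameters.** This step follows [1]. Let $M=\prod_l\|A^l\|_{\rm Fr}$. Some layer has norm at most $R/L$, so (2) gives $\|\chi\|_{\rm Fr}\le\Gamma$ and $\|M\chi\|_{\rm Fr}\le R\Gamma/L$. By homogeneity, $\rho$ is the output on the table $M\chi$ of a network whose matrices lie in unit Frobenius balls.

Cover the restrictions of $\chi$ and $M\chi$ to $U$ at radius $\varepsilon\Lambda$, and each unit ball at radius $\varepsilon\Lambda/(R\Gamma)$. Replacing the matrices one at a time changes each score by at most $C\varepsilon\Lambda$ in total. Thus

$$\log\mathcal N_\infty(V,C\varepsilon)\le2p\log\Big(1+\frac{2(1+R)\Gamma}{\varepsilon\Lambda}\Big),$$

and Proposition A.1(a) gives the first term in $\beta$.

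**Counting regions.** Suppose that $m\ge p$ of the examples are pseudo-shattered by the loss. Partition the parameter space one layer at a time. On each region constructed so far, the next preactivations are polynomials of degree at most $L+1$. Refine by their signs and, at the pooling layer, by the signs of the pairwise differences of the nine values being pooled. Each stage involves at most $45wm$ polynomials.

On each final region, the squared scores $Q_c$ are polynomials of degree at most $2L+2$. The loss exceeds a threshold $\tau\in[0,1)$ exactly when $\sqrt{Q_y}<\sqrt{Q_c}+g$ for some $c\neq y$, where $g=\Lambda(1-\tau)$. This inequality is equivalent to

$$Q_y-Q_c-g^2<0\quad\text{or}\quad(Q_y-Q_c-g^2)^2<4g^2Q_c.$$

Proposition A.1(c) gives $2^m\le(CwLm/p)^{p(L+1)}$, and therefore $m\le CpL\log(wL)$. Parts (a) and (b) give the second term in $\beta$. The same estimate holds for the misclassification loss, which is determined by the signs of the differences $Q_c-Q_{c'}$.

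**Using only the norms.** Let $\mathcal H_0$ be the class of context networks with one output neuron in which all matrices, including $\chi$, have Frobenius norm at most 1. Absorb $\chi$ into the first layer, which becomes $A^1\operatorname{diag}(\chi,\chi)$ and still has Frobenius norm at most 1. Each triplet then supplies nine fixed inputs of norm $\sqrt2$. All activations have norm at most $\sqrt2$. This includes $Z$, each entry of which is at most $\sqrt2$ times the norm of the corresponding row of $A^{L_1}$.

Take any $m$ triplets. By Proposition A.1(e), the $9m$ vectors $v_{ji}$ entering layer $L_1$ have $\bar{\mathfrak r}\le C\sqrt{Lm}$. Homogeneity in each row of $A^{L_1}$ gives

$$\Big\|\sum_j\epsilon_jZ_j\Big\|\le\sup_{\|\alpha\|\le1}\Big|\sum_j\epsilon_j\max_{i\le9}\sigma(\langle\alpha,v_{ji}\rangle)\Big|.$$

In the expected supremum, removing the absolute value costs a factor 2, since $\alpha=0$ is allowed. Proposition A.1(d) then shows that the pooled vectors also have $\bar{\mathfrak r}\le C\sqrt{Lm}$. Applying (e) to the remaining layers gives $\mathfrak r(\mathcal H_0)\le C\sqrt{Lm}$.

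Index the $3s$ scores by pairs $(j,i)$, where $i$ runs over the items of the $j$th triplet $t_j$. Define

$$\mathcal H=\big\{(j,i)\mapsto\tfrac13(h(t_j)-\xi_i):\ h\in\mathcal H_0,\ \xi\in\mathbb R^n,\ \|\xi\|\le1\big\}.$$

The vectors $\xi$ contribute at most $\sqrt m$ on any $m$ coordinates, so Proposition A.2 applies with $K=C\sqrt L$. The $k$th entry of $\rho(t_j)-x_i$, as a function of $(j,i)$, belongs to $\omega_k\mathcal H$, where

$$\omega_k=3\max\Big\{\|\chi_{k,\bullet}\|,\ \|A^L_{k,\bullet}\|\,\|\chi\|_{\rm Fr}\prod_{l<L}\|A^l\|_{\rm Fr}\Big\}.$$

By (2), $\sum_k\omega_k^2\le18\Gamma^2$, so the vector of scores belongs to $5\Gamma\mathcal F$. The loss is $2/\Lambda$-Lipschitz in the three scores. Propositions A.1(d) and A.2 give $\mathfrak r(V)\le C\sqrt{sB}$. ∎

These local estimates combine with only a constant loss.

*Proof A.6 (Proof of Theorem 3.2):* Put $a=d\beta$ and $b=D\beta$. Fix the training set, and let $N_t$ be the number of occurrences of $t$. For a set $S$ of triplets, let $\mathfrak r_S$ be the complexity $\mathfrak r$ of $1-\ell_\Lambda$ on the examples whose triplets lie in $S$. It is subadditive over disjoint sets. Each triplet has at most three labels, so $\mathfrak r_{\{t\}}\le\sqrt{3N_t}$.

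Call $U$ *tight* for an allocation if equality holds in (3). The union of two tight sets $U,U'$ is tight. This is clear if $z(U)$ or $z(U')$ equals $B$. Otherwise,

$$z(U\cup U')\ge z(U)+z(U')-z(U\cap U')\ge a|U\cup U'|+b.$$

Construct an allocation on the observed triplets by raising a level $\lambda$ from zero and setting $z_t=\lambda N_t$. Freeze $z_t$ as soon as it reaches 1 or $t$ lies in a tight set. Let $\lambda_t>0$ be the level at which this happens. The constraints hold throughout. Since $z_t\le1\le N_t$, the final allocation satisfies

$$F:=\sum_tN_t\sqrt{\lambda_t}=\sum_t\sqrt{N_tz_t}\le N\,\Phi_{\widehat P}(a,b,B).$$

The triplets with $z_t=1$ contribute at most $\sqrt3F$ to the complexity.

For $j\in\mathbb Z$, let $m_j$ be the number of examples with $4^{j-1}<\lambda_t\le4^j$. Let $S_j$ consist of the triplets in this range with $z_t<1$. If $S_j$ is nonempty, it lies in the union $U$ of the sets that are tight at level $4^j$. This union is tight, and all observed triplets in it are frozen by that level. Therefore

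$$\min\{a|U|+b,B\}=z(U)\le\sum_{i\le j}4^im_i.$$

Put $\alpha_j=2^jm_j$, so that $\sum_j\alpha_j\le2F$. Proposition A.4 and Cauchy–Schwarz give

$$\sum_j\mathfrak r_{S_j}\le C\sum_j\Big(\alpha_j\sum_{i\le j}2^{i-j}\alpha_i\Big)^{1/2}\le C\sqrt2\sum_j\alpha_j.$$

The complexity of the whole sample thus satisfies $\mathfrak r/N\le C\Phi_{\widehat P}(a,b,B)$.

The value in Definition 3.1 is jointly concave in $(P,z)$, and the allocations form a convex set independent of $P$. Hence $\Phi_P$ is concave in $P$, and $\mathbb E\Phi_{\widehat P}\le\Phi_P$. The zero model has $1-\ell_\Lambda=0$, so symmetrization gives $\mathbb E\sup|\mathrm{Gap}|\le4\mathbb E\mathfrak r/N$. This proves the bound in expectation.

The two probability bounds follow from McDiarmid's inequality applied to $\sup|\mathrm{Gap}|$ and to $\sup|\mathrm{Gap}|-4\mathfrak r/N$. Changing one example changes these by at most $1/N$ and $5/N$, respectively. ∎

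The remaining proofs use *elimination at threshold $\mu$*. Given an allocation, repeatedly choose an item whose remaining triplets have total $z$-weight at most $\mu$. Declare it the *owner* of those triplets, and delete it together with them. When no such item remains, the surviving set $U_\mu$, possibly empty, satisfies

$$\mu|U_\mu|\le3z(U_\mu). \tag{10}$$

For $\mu=6a$, combining (10) with (3) gives $z(U_\mu)\le2b$.

*Proof A.7 (Proof of Proposition 4.1):* Eliminate at threshold $6a$. By Cauchy–Schwarz, the surviving triplets contribute at most $\sqrt{2b/N}$ to the value. Those owned by $i$ contribute at most $\min\{p_i,\sqrt{6ap_i/N}\}$, which proves (6). The restriction of $z/6$ to the owned triplets is an $(a,0,B)$-allocation, which proves (7). ∎

For the lower bounds, give each item one of the colours 1, 2 and 3. Consider disjoint sets of triplets, called *cells*, in which every triplet has one item of each colour. The cells are *shattered* if, for every assignment of colour 1 or 2 to each cell, some $\theta\in\Theta$ selects the item of the assigned colour throughout every cell, with margin at least $\Lambda$. Write $\psi(q)=\min\{q,\sqrt{q/N}\}$.

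*Proposition A.8:* If cells of probabilities $q_j$ are shattered, then $\mathcal G(P)$ and $\mathcal M(P)$ are at least $\frac1{10}\sum_j\psi(q_j)$.

*Proof A.9 (Proof of Proposition A.8):* Outside the cells, take labels uniform on the three items.

For $\mathcal G$, take labels uniform on colours 1 and 2 inside the cells. Let $X_j$ be the difference between the two label counts in cell $j$, and put $\nu=Nq_j$. Then $\mathbb EX_j^2=\nu$ and $\mathbb EX_j^4\le\nu+3\nu^2$. By Hölder's inequality,

$$\mathbb E|X_j|\ge\frac{\nu}{\sqrt{1+3\nu}}\ge\frac N2\psi(q_j).$$

Choose the model for the majority assignment, breaking ties at random. This assignment is independent of the sampled triplets and of the labels outside the cells. The outside examples therefore contribute zero to the expected gap. Cell $j$ contributes $\mathbb E|X_j|/(2N)\ge\psi(q_j)/4$.

For $\mathcal M$, draw an assignment uniformly. In cell $j$, give the assigned colour probability $(1+\eta_j)/2$ and the other of colours 1 and 2 probability $(1-\eta_j)/2$, where $\eta_j=\frac12\min\{1,(Nq_j)^{-1/2}\}$. The corresponding model is Bayes optimal, and any other prediction on a triplet in the cell costs at least $\eta_j$.

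Flipping the assignment of cell $j$ gives sample laws with Kullback–Leibler divergence

$$Nq_j\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\frac{\log3}2.$$

By Pinsker's inequality, their total variation distance is below $3/5$. On each triplet in the cell, any learner thus misses the assigned colour with average probability at least $1/5$. Its average excess error is at least $\sum_jq_j\eta_j/5=\sum_j\psi(q_j)/10$. ∎

*Proposition A.10:* Let $S$ be a set of triplets, randomly partitioned so that any two share a part with probability at most $1/m$. Let $q_j$ be the probabilities of the parts under $P$. If $z\in[0,1]^S$ has total weight at most $\lambda m$, where $\lambda\ge1$, then

$$\mathbb E\sum_j\psi(q_j)\ge\frac1{8\sqrt\lambda}\sum_{t\in S}\min\{P_t,\sqrt{P_tz_t/N}\}.$$

*Proof A.11 (Proof of Proposition A.10):* Replace $z$ by $z/(2\lambda)$. This reduces its value by a factor of at most $\sqrt{2\lambda}$ and ensures $\sum z_t\le m/2$. Let $\tau$ be the smallest number at least $1/N$ for which the weights $\omega_t=\min\{1,P_t/\tau\}$ sum to at most $m/2$. Set $H=\sum_t\sqrt{P_t\omega_t/N}$.

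By Markov's inequality, with probability at least $1/2$ the other triplets in the part containing $t$ have total $\omega$-weight below 1. The probability $q(t)$ of that part is then at most $2\max\{P_t,\tau\}$. Hence

$$\mathbb E\sum_j\psi(q_j)=\sum_tP_t\,\mathbb E\min\{1,(Nq(t))^{-1/2}\}\ge\frac H{2\sqrt2}.$$

It remains to show that the value of $z$ is at most $2H$. If $\tau=1/N$, then $H=\sum_t\psi(P_t)$ and this is clear. Otherwise $\sum\omega_t=m/2\ge\sum z_t$. The triplets with $P_t\ge\tau$ contribute at most $H$. The others contribute at most

$$\sqrt{\tau/N}\sum_t\sqrt{\omega_tz_t}\le\sqrt{\tau/N}\sum_t\omega_t\le H,$$

where the last step uses $\tau\omega_t\le P_t$. ∎

We now construct shattered cells. Call an owned triplet *kept* if its owner has colour 1 and its other items have colours 2 and 3. An unowned triplet is kept if its colours are distinct. A uniformly random colouring keeps each triplet with probability at least $2/27$. For any collection of triplets, we can therefore fix a colouring that keeps at least this fraction of its value.

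*Proof A.12 (Proof of Theorem 3.3(i)):* Theorem 3.2 gives the upper bound on $\mathcal G$. The region count also covers the misclassification loss, so the complexity bound in Proof A.6 holds for that loss. Symmetrization and empirical risk minimization then give the upper bound on $\mathcal M$.

For the lower bounds, note that $D=(L+1)d^2$ and $\beta\le2L\log d$. Take an optimal allocation and eliminate at threshold $6d\beta$. Either the owned triplets or the surviving ones carry half of its value. Restrict to that collection and fix a colouring as above.

**Addresses.** For a large absolute constant $C_1$, put $C_0=2C_1$ and

$$W=\lfloor d/C_1\rfloor,\qquad J=\lfloor L/C_1\rfloor\le W,\qquad k=\lfloor\log_2W\rfloor.$$

A *word* is a nonnegative integer with $J$ digits in base $2^k$. Let $(r_1,\dots,r_5)=(W,J,k,W,J)$. Give each item an independent uniform code in $\prod_{j\le5}\{0,\dots,\lceil r_j/3\rceil-1\}$. The *address* $u$ of a triplet is the sum of its three codes, so $0\le u_j<r_j$.

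Of two distinct triplets, one contains an item absent from the other. They therefore agree in $(u_1,u_2,u_3)$ with probability at most $27/(WJk)$, and in all five entries with probability at most $243/(W^2J^2k)$.

In the owned case, partition the kept triplets by their owner and by $(u_1,u_2,u_3)$. In the surviving case, partition them by $u$. We have $WJk\ge cd\beta$ and $W^2J^2k\ge cD\beta$. Proposition A.10 thus applies with $\lambda=O(1)$, to each owner in the first case and to the whole collection in the second. Fix codes for which $\sum_j\psi(q_j)\ge c\,\Phi_P(d\beta,D\beta,\infty)$. By Proposition A.8, it suffices to shatter these cells.

**Embeddings.** Each embedding contains a constant coordinate 1 and the item's code, placed in a block reserved for its colour. Items of colour 1 also store $W$ words. Two further *output coordinates* equal $(0,1)$, $(1,0)$ or $(1,1)$ for colours 1, 2 or 3, respectively. All other entries are zero. Let $\phi$ copy its first argument. On a kept triplet, $Z$ then displays the constant, all three codes and the stored words.

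**Reading a bit.** A layer can copy nonnegative quantities, and the constant coordinate supplies biases. For nonnegative integers we have

$$\mathbf 1\{X\ge v\}=\sigma(X-v+1)-\sigma(X-v),\qquad X_i=\sum_v\sigma(X_v-Q|i-v|),$$

where $Q\ge\max_vX_v$ and $|i-v|=\sigma(i-v)+\sigma(v-i)$. Thus thresholds take one layer, and selection from a list of at most $W$ entries takes two layers of width $O(W)$. Linear combinations are absorbed into the following layer.

Select word number $u_1$. Its leading digit is a sum of fewer than $2^k\le W$ thresholds, and the remainder is linear in the word and that digit. So $J$ layers extract all its digits. Select digit number $u_2$. One more layer of thresholds gives its $k$ bits, from which we select bit number $u_3$. In the owned case, different cells read different, freely chosen bits.

In the surviving case, we first load the $W$ words from the weights. Compute and carry $\mathbf 1\{u_4=i\}$ for $i<W$ and $|u_5-j|$ for $j<J$. For arbitrary words $T_{j,i,v}$, use one layer for each $j$ to add

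$$\sigma\Big(\sum_iT_{j,i,v}\mathbf 1\{u_4=i\}-Q|u_5-j|\Big),\qquad Q=2^{kJ},$$

to the $v$th of $W$ accumulators. They end with the values $T_{u_5,u_4,v}$. Read a bit from this list as before. Again, different cells read different, freely chosen bits.

**Output.** Given the bit $\zeta$, let $\rho$ equal $Q'(\zeta,1-\zeta)$ on the output coordinates and zero elsewhere, with $2Q'>\max_i\|x_i\|^2$. The unique furthest item has colour 1 if $\zeta=1$ and colour 2 if $\zeta=0$. Scaling $\chi$ scales all scores, so we can make every such margin at least $\Lambda$.

The construction uses $O(W)$ coordinates per layer and $2J+O(1)$ layers after pooling. It fits within width $d$ and depth $L_2\ge L/2$ when $C_1$ is large enough. Spare layers copy their inputs. ∎

*Proof A.13 (Proof of Theorem 3.3(ii)):* Put $\kappa=\Gamma/\Lambda$ and take an optimal $(d,0,\kappa^2)$-allocation. Eliminate successively at thresholds $1,2,4,\dots$. By (10), no item survives a threshold above $3d$. Hence one round, with threshold $\mu\le6d$, removes triplets carrying a fraction $c/\log(2d)$ of the value. Restrict to these triplets and fix a colouring as above. Let $U$ be the set of items present at the start of the round. If $\mu\ge2$, then (10) gives $\mu|U|\le6\kappa^2$.

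Let $k\ge1$ be the largest integer for which $m=2^k$ and $q=3k+1$ satisfy

$$3456\cdot4^L\,m\,q^{L+4}\le\mu. \tag{11}$$

**If there is no such integer**, then $\mu$ is bounded in terms of $L$. Use one cell per owner and set all network weights to zero. In a single coordinate, embed items of colour 2 as $\Lambda$, items of colour 3 as 0, and each item of colour 1 as either 0 or $2\Lambda$. This shatters the cells, and (2) holds because $2\Lambda\sqrt n\le\Gamma$. Propositions A.8 and A.10, with $m=1$ and $\lambda=\mu$, finish this case.

**Otherwise**, give each item of $U$ an independent uniform code in $\{0,1\}^k$, and let $u$ be the sum of a triplet's three codes. Partition the kept triplets by their owner and by $u\bmod2$. Two triplets with the same owner share a cell with probability $1/m$. Maximality of $k$ gives $\mu/m=O_L(\log^{L+4}(2d))$. By Propositions A.8 and A.10, it remains to shatter these cells for any fixed codes.

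An assignment is described by functions $y_i:\{0,1\}^k\to\{\pm1\}$, one for each item of colour 1 in $U$, with $+1$ standing for colour 1. Their Fourier expansions satisfy

$$y_i(u\bmod2)=\sum_{S\in\{0,1\}^k}\hat y_i(S)(-1)^{\langle S,u\rangle},\qquad\sum_S\hat y_i(S)^2=1.$$

For integers $0\le X\le3k$, we also have

$$(-1)^X=\sum_{v=-1}^{3k-1}g_v\,\sigma(X-v),\qquad g_{-1}=1,\quad g_0=-3,\quad g_v=4(-1)^{v+1}\ \ (v\ge1).$$

Put $r=12\Lambda\sqrt m\,q^{(L+4)/2}$. Items outside $U$ have embedding zero. The embedding of an item of $U$ has three parts:

- The first $q$ coordinates hold a constant 1 and the code in its colour's block, all multiplied by $r/\sqrt q$.
- The next $mq$ coordinates are indexed by $(S,v)$. They equal $-r\,g_v\,\hat y_i(S)/(4\sqrt q)$ for items of colour 1, and zero otherwise.
- One last coordinate raises the norms of items of colours 1 and 2 to exactly $2r$, and is zero for colour 3.

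The first two parts each have norm at most $r$, so the last choice is possible. By (11), the $q+mq+1$ coordinates fit in $\mathbb R^d$.

Let the first $L-1$ layers copy the first $q$ coordinates with a factor $q^{-1/2}$ each, the first layer reading only its first argument. Let the last layer compute $\sigma(\langle S,u\rangle-v)$ in coordinate $(S,v)$, up to the accumulated scale and a further factor $(mq^3)^{-1/2}$. Its other outputs are zero. Before rescaling, it has $mq$ rows of norm at most $q$. Thus every layer has Frobenius norm at most 1.

On a kept triplet, $\|\rho\|\le r$ and $\rho$ is orthogonal to the embeddings of colours 2 and 3. For the owner $i$,

$$\langle\rho,x_i\rangle=-\frac{r^2\,y_i(u\bmod2)}{4\sqrt m\,q^{(L+4)/2}}=-3\Lambda r\,y_i(u\bmod2).$$

After subtracting $\|\rho\|^2$, the three squared scores are therefore $4r^2+6\Lambda r\,y_i(u\bmod2)$, then $4r^2$, and at most $r^2$. The assigned item leads by at least $6\Lambda r$ in squared score. All scores are at most $3r$, so its margin is at least $\Lambda$.

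Finally, $\|\chi\|_{\rm Fr}^2\le4r^2|U|$, and (11) gives

$$\|\chi\|_{\rm Fr}^2\prod_l\big(1+\|A^l\|_{\rm Fr}\big)^2\le576\cdot4^L\Lambda^2\,m\,q^{L+4}\cdot\frac{6\kappa^2}{\mu}\le\Gamma^2.$$

The sum of the norms is at most $\Gamma+L\le R$. Both constraints in (2) hold, so the cells are shattered. ∎
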